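# Tight size bounds for formulations as strong as the arc-flow model of the job Sequencing and tool Switching Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how compactly one can obtain the linear relaxation of the arc-flow formulation of Catanzaro, Gouveia and Labbé (2015) for the *job Sequencing and tool Switching Problem* (SSP). With $n$ jobs and $m$ tools, that formulation has up to $\Theta(mn^4)$ variables. We describe its projection onto the sequencing and tool-carrying variables, and we show that $O(mn^2\log n)$ variables give the same projection. Our main result is a matching lower bound that holds on every instance. For a tool $t$ required by $p_t\ge2$ jobs, let $q_t$ be the number of other jobs that leave a free slot in the magazine. The smallest formulation that retains all integer solutions, and whose projection is at least as tight, has $\Theta\big(\sum_t(p_tq_t+q_t^2\log p_t)\big)$ inequalities. Equations and constraints on the sequencing variables alone are not counted. The bound persists if linear inequalities are replaced by convex constraints of bounded dimension. Its logarithmic term is already forced by the cut inequalities on sets of at most three jobs, even when these are weakened by a constant factor.

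*Keywords:* Job sequencing; Tool switching; Integer programming; Extended formulations; Antipodal sets

## 1. Introduction

A flexible machine can process a job only when all the tools of that job are in its magazine. Since the magazine has a limited number of slots, some tools must be unloaded and later loaded again. The *job Sequencing and tool Switching Problem* (SSP) asks for an order of the jobs and a loading policy that minimize the number of insertions.

Tang and Denardo (1988) gave the first Integer Linear Programming (ILP) formulation of the SSP. Crama, Kolen, Oerlemans and Spieksma (1994) studied its complexity and described loading policies through *0-blocks*, the intervals between two consecutive uses of a tool. Laporte, Salazar-González and Semet (2004) obtained a tighter model by viewing the job order as a hamiltonian circuit.

Catanzaro, Gouveia and Labbé (2015) improved on these models by routing the tools along the arcs of the circuit. Their Formulation 4 has $O(mn^2)$ variables and can be strengthened by an exponential family of *cut inequalities*. Their arc-flow model, Formulation 5, has one commodity for each tool and each possible pair of ends of a 0-block. It gave the best bounds in their experiments, but it has up to $\Theta(mn^4)$ variables, and its Linear Programming (LP) relaxation could not be solved within the time limit for 40 jobs. The authors suggested projection as a remedy. Later exact approaches turned to flow models in other variables (da Silva, Chaves, & Yanasse, 2021; Akhundov & Ostrowski, 2024) and to combinatorial branch-and-bound (Locatelli, Côté, & Coelho, 2026). To our knowledge, neither the projection of Formulation 5 nor the size needed to match it has been determined.

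In this article we settle both questions, the second up to an absolute constant. Formulation 5 projects exactly onto Formulation 4 with all cut inequalities. Its worst-case size can be divided by a factor of order $n^2/\log n$ without changing this projection. No formulation that retains all integer solutions and has a projection at least as tight can save more. In particular, the strength of Formulation 5 cannot in general be reached at the size of Formulation 4.

The lower bound is the main contribution. It belongs to the line of work begun by Yannakakis (1991) and extended to convex cones by Gouveia, Parrilo and Thomas (2013). The exponential bounds for the traveling salesman polytope (Fiorini, Massar, Pokutta, Tiwary, & de Wolf, 2015) concern the integer hull and do not apply to the relaxation considered here. Counting dimensions gives at most order $mn^2$. We gain the logarithmic factor by finding, for quadratically many pairs of jobs, independent configurations of antipodal points in the sense of Danzer and Grünbaum (1962).

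In Section 2 we recall the two formulations. In Section 3 we project and compress Formulation 5. In Section 4 we prove the lower bound.

## 2. Notation and previous formulations

Let $J=\{1,\dots,n\}$ be the set of jobs, $T$ the set of $m$ tools, and $C$ the capacity of the magazine. Job $j$ requires the tool set $T_j$, with $|T_j|\le C$, and $J_t$ is the set of jobs requiring tool $t$. An idle tool $t$ can stay in the magazine only during the jobs of
$$N_t=\{k\in J\setminus J_t: |T_k|<C\}.$$
We set $p_t=|J_t|$, $q_t=|N_t|$ and $T^*=\{t\in T:p_t\ge2,\ q_t\ge1\}$. Only the tools of $T^*$ can be kept during a 0-block. Let $A_t$ be the set of arcs $(k,l)$ joining distinct jobs of $J_t\cup N_t$ that are not both in $J_t$.

For a vector $f$ indexed by arcs, $f(S,S')$ is its sum over the arcs from $S$ to $S'$. Undefined entries are zero, and we omit the braces of singletons. The symbol $[\,\cdot\,]$ equals 1 if the enclosed statement holds and 0 otherwise. Logarithms are in base 2. We keep the formulation numbers of Catanzaro et al. (2015).

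### 2.1. Formulation 4 and the cut inequalities

Add a dummy job 0, and let $x_{kl}=1$ if job $l$ immediately follows job $k$. Let $X$ be the polytope defined by the nonnegativity, assignment and subtour elimination constraints on $J\cup\{0\}$. We call its integer points *tours*. For $t\in T^*$ and $(k,l)\in A_t$, let $y^t_{kl}=1$ if tool $t$ is carried from $k$ to $l$.

**Formulation 4** (Catanzaro et al., 2015).
$$\min\ \sum_{j\in J}|T_j|x_{0j}+\sum_{i,j\in J:\,i\ne j}|T_j\setminus T_i|x_{ij}-\sum_{t\in T^*}y^t(N_t,J_t)\tag{1a}$$
$$\text{s.t.}\quad x\in X\tag{1b}$$
$$0\le y^t_{kl}\le x_{kl}\qquad\forall\,t\in T^*,\ (k,l)\in A_t\tag{1c}$$
$$\sum_{t\notin T_l}y^t_{kl}\le(C-|T_l|)x_{kl}\qquad\forall\,k,l\in J:k\ne l\tag{1d}$$
$$y^t(J,k)\ge y^t(k,J)\qquad\forall\,t\in T^*,\ k\in N_t\tag{1e}$$
$$x,\ y\ \text{binary}.\tag{1f}$$

The objective (1a) charges each required tool that is not carried from the preceding job. Constraints (1c) confine the tools to the tour, and constraints (1d) enforce the capacity. Constraints (1e) allow an idle tool to leave a job only if it has arrived there.

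The *cut inequalities* of Catanzaro et al. are
$$y^t\big(J\setminus(U\cup\{c\}),\,U\big)\ \ge\ y^t(U,c)\qquad\forall\,t\in T^*,\ c\in J_t,\ U\subseteq N_t.\tag{2}$$
They state that a tool delivered to job $c$ from $U$ must have entered $U$ from a job other than $c$. Those with $|U|=1$ are the *1-arc inequalities*.

### 2.2. The arc-flow formulation

For disjoint sets $S,S'\subseteq J_t$, let $F_t(S,S')$ be the cone of vectors $f\in\mathbb R_+^{A_t}$ that vanish on the arcs leaving $J_t\setminus S$ and on the arcs entering $J_t\setminus S'$, and that satisfy $f(J,k)\ge f(k,J)$ for all $k\in N_t$. Such a vector is a single-commodity flow from $S$ to $S'$, part of which may be dropped on the way.

**Formulation 5** (Catanzaro et al., 2015). Minimize (1a) subject to (1b)–(1d), $x$ binary, and
$$y^t=\sum_{i,j\in J_t:\,i\ne j}f^t_{ij},\qquad f^t_{ij}\in F_t(i,j)\qquad\forall\,t\in T^*.\tag{3}$$

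The commodity $f^t_{ij}$ represents a 0-block from $i$ to $j$ during which tool $t$ is kept. We denote by $P$ the projection of the LP relaxation of Formulation 5 onto the variables $(x,y)$.

Our statements of the two models involve three conventions, which we describe with the equation numbers of the original article. First, we read its constraint (22e) as "inflow at least outflow", in agreement with (13e), which the authors derive from it by summation. Second, we impose $y\le x$ on all arcs, as its constraints (11a) and (22f)–(22h) require, although (13g) omits the arcs entering $J_t$. Third, we drop from both models some variables that Formulation 5 omits or forces to zero. These belong to tools outside $T^*$, to arcs at the dummy job, or to arcs at a job outside $J_t\cup N_t$.

## 3. Equivalent formulations for the SSP

### 3.1. Combinatorial interpretation of Formulation 5

Fix $t\in T^*$. A *route* is a walk with at least one arc, all of its arcs in $A_t$, that starts in $J_t$ and has all its intermediate jobs in $N_t$. A route is *open* if it ends in $N_t$, a *loop* if it ends at its first job, and *proper* otherwise. A *cycle* is a closed walk inside $N_t$. Jobs of $N_t$ may be repeated, and we identify a walk with its vector of arc multiplicities.

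Every nonnegative vector satisfying (1e) is a nonnegative combination of routes and cycles. To see this, split each job of $J_t$ into a source and a sink, send the surplus of each job of $N_t$ to an extra sink, and apply the usual flow decomposition.

Let $Y_t$ be the cone generated by the proper routes, the open routes and the cycles.

**Proposition 1.** *Let $(S_b,S'_b)$, $b=1,\dots,\kappa$, be pairs of disjoint subsets of $J_t$. Suppose that for all distinct $i,j\in J_t$ there is an index $b$ with $i\in S_b$ and $j\in S'_b$. Then $\sum_bF_t(S_b,S'_b)=Y_t$.*

**Proof.** A decomposition of a vector of $F_t(S_b,S'_b)$ contains no loop, because $S_b\cap S'_b=\emptyset$. Hence the sum is contained in $Y_t$. Conversely, if $i\in S_b$ and $j\in S_b'$, then $F_t(S_b,S'_b)$ contains every proper route from $i$ to $j$, every open route from $i$ and every cycle. As $p_t\ge2$, this covers all the generators of $Y_t$. □

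In particular, constraint (3) states exactly that $y^t\in Y_t$.

### 3.2. Projecting Formulation 5

The next proposition is essentially the fractional case of a theorem of Lomonosov on multiflows in directed networks that are balanced at their non-terminal nodes (see Ibaraki, Karzanov, & Nagamochi, 1998). Only its application to the SSP is new. We give a direct proof.

**Proposition 2.** *The polytope $P$ is described by (1b)–(1e) and (2). Hence Formulation 5 and Formulation 4 with all cut inequalities have the same LP bound.*

**Proof.** Fix $t\in T^*$. We show that a vector $y^t\ge0$ lies in $Y_t$ if and only if it satisfies (1e) and (2).

Each generator of $Y_t$ satisfies (1e). If it has an arc from $U$ to $c$, that arc is its last one and the generator starts at a job of $J_t\setminus\{c\}$. It therefore enters $U$ from outside $U\cup\{c\}$, and (2) holds.

Conversely, let $y^t\ge0$ satisfy (1e) and (2). Call a decomposition of $y^t$ into routes and cycles *optimal* if it minimizes the total weight of the loops. The minimum exists. Indeed, a walk that repeats a job of $N_t$ splits into a shorter walk of the same kind and a cycle, so the problem reduces to a finite linear program.

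Suppose that an optimal decomposition uses a loop at some job $c$. Let $U$ be the set of jobs of $N_t$ that lie on a loop at $c$ of positive weight in some optimal decomposition. By averaging finitely many optimal decompositions, we obtain one in which every job of $U$ lies on such a loop. We compute the contribution of each of its walks to the left-hand side minus the right-hand side of (2), for this $c$ and this $U$.

A walk avoiding $U$ contributes 0. A loop at $c$ has all its intermediate jobs in $U$ and contributes $-1$. Let $W$ be any other walk of positive weight that visits a job $v\in U$, and let $W_0$ be a loop at $c$ of positive weight through $v$.

If $W$ is a cycle, we can splice a small amount of it into $W_0$. The decomposition stays optimal, so $W$ lies inside $U$ and contributes 0. If $W$ is a route, we exchange, for a small amount of weight, the parts of $W$ and $W_0$ that follow $v$. There are three cases.

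1. *$W$ neither starts nor ends at $c$.* Neither new route is a loop. The weight of the loops decreases, which is impossible.
2. *$W$ ends at $c$ and starts elsewhere.* Exactly one new route is a loop. It is a loop at $c$ and contains the part of $W$ after $v$. The new decomposition is optimal, so the intermediate jobs of that part lie in $U$. Taking the first visit of $W$ to $U$, we see that $W$ enters $U$ once, from outside $U\cup\{c\}$, and leaves it by an arc to $c$. It contributes 0.
3. *$W$ starts at $c$ and ends elsewhere.* Exactly one new route is a loop. It is a loop at $c$ and contains the part of $W$ before $v$. Taking the last visit of $W$ to $U$, we see in the same way that $W$ enters $U$ only from $c$. It has no arc into $c$, so it contributes 0.

The total is negative, contradicting (2). Thus an optimal decomposition has no loop, and $y^t\in Y_t$. □

Catanzaro et al. report average bounds for Formulation 5 up to 10.7 percent above those of Formulation 4 with cut inequalities. Their implementation added at most ten cut inequalities at the root node. For the models as stated in Section 2, Proposition 2 shows that complete separation leaves no difference.

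### 3.3. Reducing the number of commodities

By Proposition 1, a commodity need not identify the two ends of a 0-block. It only has to certify that they differ. Logarithmically many bipartitions suffice for this purpose, a device familiar from multiway cut and multiflow algorithms (Garg, Vazirani, & Yannakakis, 1994; Ibaraki et al., 1998). We use the completely separating systems of Spencer (1970).

Let $\kappa_t$ be the least integer $\kappa$ with $\binom{\kappa}{\lfloor\kappa/2\rfloor}\ge p_t$. This binomial coefficient lies between $2^\kappa/(\kappa+1)$ and $2^\kappa$, so $\kappa_t=(1+o(1))\log p_t$. Assign to the jobs $i\in J_t$ distinct sets $B^t_i\subseteq\{1,\dots,\kappa_t\}$ of cardinality $\lfloor\kappa_t/2\rfloor$, and let $S^t_b=\{i\in J_t:b\in B^t_i\}$.

**Formulation 6.** Minimize (1a) subject to (1b)–(1d), $x$ binary, and
$$y^t=\sum_{b=1}^{\kappa_t}f^{tb},\qquad f^{tb}\in F_t(S^t_b,\,J_t\setminus S^t_b)\qquad\forall\,t\in T^*.\tag{4}$$

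For distinct $i,j\in J_t$ there is an index $b\in B^t_i\setminus B^t_j$, because the two sets are distinct and equally large. Proposition 1 therefore gives the following result.

**Proposition 3.** *The LP relaxation of Formulation 6 projects onto $P$.*

For tool $t$, Formulation 5 has $p_t(p_t-1)q_t(q_t+1)$ flow variables, whereas Formulation 6 has $\kappa_tq_t(p_t+q_t-1)$. Table 1 compares these numbers. It also shows the standard aggregation by origin, which uses $p_t$ commodities.

**Table 1.** Number of arc variables for one tool.

| $(p_t,q_t)$ | Formulation 4 | Formulation 5 | Aggregation by origin | Formulation 6 |
|---|---|---|---|---|
| (9, 31) | 1,488 | 71,424 | 10,881 | 6,045 |
| (20, 20) | 1,180 | 159,600 | 15,600 | 4,680 |
| (100, 100) | 29,900 | 99,990,000 | 1,990,000 | 179,100 |

### 3.4. Reducing the size further

The factor $\kappa_t$ can be avoided on the arcs incident to $J_t$. This matters when $p_t$ is much larger than $q_t$.

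**Proposition 4.** *The polytope $P$ is the projection of a polyhedron described by $x\in X$, linear equations, and*
$$\sum_{t\in T^*}\big(\kappa_tq_t^2+O(p_tq_t+q_t^2)\big)$$
*linear inequalities.*

**Proof.** Fix $t$ and $k\in N_t$, and omit the index $t$. Apart from their nonnegativity, the variables $f^b_{ik}$ with $i\in S_b$ enter Formulation 6 only through the sums
$$y_{ik}=\sum_{b\in B_i}f^b_{ik},\qquad u^b_k=\sum_{i\in S_b}f^b_{ik}.$$
They express that the supplies $y_{ik}$ can be shipped to meet the demands $u^b_k$, where $i$ may serve $b$ if and only if $b\in B_i$. By flow decomposition, any acyclic uncapacitated network with this reachability relation expresses the same condition.

Split $\{1,\dots,\kappa\}$ into parts $H_1,H_2$ of at most $\lceil\kappa/2\rceil$ elements each. Create an intermediate node $(h,E)$ for each $h\in\{1,2\}$ and $E\subseteq H_h$. Join each $i$ to the two nodes $(h,B_i\cap H_h)$, and join $(h,E)$ to each $b\in E$. This network has the required reachability and at most $2p+\kappa2^{\kappa/2}=O(p)$ arcs. Each arc needs one nonnegativity constraint, and conservation is expressed by equations. The arcs from $k$ to $J_t$ are treated in the same way, with the complements of the sets $B_j$.

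For each tool, these networks need $O(pq)$ inequalities. There remain $\kappa q(q-1)$ nonnegativity constraints inside $N_t$, $\kappa q$ flow inequalities, and $2|A_t|=O(pq+q^2)$ bounds (1c). Finally, (1d) is needed only for arcs that carry some $y$ variable, and there are at most $\sum_t|A_t|$ of these. □

## 4. Lower bounds on formulation size

### 4.1. Convex formulations

We allow arbitrary auxiliary variables and nonlinear constraints. Given an instance of the SSP, a *convex formulation* is a set $Q$ of vectors $z=(x,y,w)$ defined by:

1. a constraint $x\in X'$, where $X'$ is any convex set;
2. any number of linear equations;
3. finitely many constraints $g_r(z)\in D_r$, $r\in R$, where $g_r$ is an affine map into $\mathbb R^{d_r}$ and $D_r$ is convex.

Its *size* is $\sum_{r\in R}d_r^2$. It is *valid* if every integer solution $(x,y)$ of Formulation 4 extends to a point of $Q$. The formulation may depend on the instance in any way.

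A linear inequality has $d_r=1$. The size of a linear formulation is thus its number of inequalities, excluding those in $x$ alone. A second-order cone of dimension $d$ can be written with $O(d)$ cones of dimension at most 3, so it contributes $O(d)$.

### 4.2. Two preliminary results

The first result adapts the factorization arguments of Yannakakis (1991) and Gouveia et al. (2013). Let $Z$ be the set of integer solutions of Formulation 4. For a finite family $\mathcal S$ of linear forms in $y$ and a solution $\rho\in Z$, let $M_\rho\in\mathbb R^{\mathcal S}$ be the vector of the values of these forms at $\rho$.

**Proposition 5.** *Let $Q$ be a valid convex formulation on which all forms of $\mathcal S$ are nonnegative. There are subspaces $\Lambda_r\subseteq\mathbb R^{\mathcal S}$ with $\dim\Lambda_r\le d_r$, and nonnegative vectors $\varphi_{r\rho}\in\Lambda_r$, such that*
$$M_\rho=\sum_{r\in R}\varphi_{r\rho}\qquad\forall\,\rho\in Z.\tag{5}$$

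**Proof.** Choose an extension $z_\rho\in Q$ of each $\rho\in Z$, and note that $(x,0)\in Z$ for every tour $x$. Replace $X'$ by the convex hull of the tours, and each $D_r$ by the convex hull of the points $g_r(z_\rho)$. The result is a polyhedron that is contained in $Q$ and contains every $z_\rho$.

Let $\sigma\in\mathcal S$. Apply the affine form of Farkas' lemma to this polyhedron and group the terms by constraint. For every $z$ satisfying the equations of $Q$ we obtain
$$\sigma(y)=h_\sigma(x)+\sum_{r\in R}\psi_{r\sigma}(g_r(z)).$$
Here $h_\sigma$ is affine and nonnegative on the tours, and $\psi_{r\sigma}$ is affine and nonnegative at all the points $g_r(z_\rho)$.

At the extension of a solution $(x,0)$ the left-hand side is zero, so every term on the right is zero. Hence $h_\sigma$ vanishes on all tours. Moreover, if $z_0$ is one fixed extension of this kind, then $\psi_{r\sigma}(g_r(z_0))=0$ for all $r$ and $\sigma$.

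Set $\varphi_{r\rho}(\sigma)=\psi_{r\sigma}(g_r(z_\rho))$, so that (5) holds. The vector $\varphi_{r\rho}$ is the image of $g_r(z_\rho)-g_r(z_0)\in\mathbb R^{d_r}$ under a linear map that does not depend on $\rho$. Take $\Lambda_r$ to be the range of this map. □

For $\gamma=1$, the second result is the theorem of Danzer and Grünbaum (1962) that $\mathbb R^d$ contains at most $2^d$ pairwise antipodal points. Their volume argument works for any $\gamma$.

**Proposition 6.** *Let $0<\gamma\le1$ and $p\ge2$, and let $V$ be a subspace of $\mathbb R^p$. Suppose that for all $i\ne j$ there is $v\in V\cap[0,1]^p$ with $v_i-v_j\ge\gamma$. Then $\dim V\ge\log p/\log(1+1/\gamma)$.*

**Proof.** Regard the coordinate functionals $a_1,\dots,a_p$ as points of the dual space of $V$. Let $\Pi$ be their convex hull and $e\le\dim V$ its dimension. Set $\lambda=\gamma/(1+\gamma)$ and $\Pi_c=(1-\lambda)a_c+\lambda\Pi\subseteq\Pi$.

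A vector $v\in V\cap[0,1]^p$ acts linearly on the dual space and maps $\Pi_c$ into the interval $[(1-\lambda)v_c,\ (1-\lambda)v_c+\lambda]$. If $v_i-v_j\ge\gamma$, the intervals of $i$ and $j$ share at most one point, because $(1-\lambda)\gamma=\lambda$. Since $v$ is not constant on $\Pi$, the set $\Pi_i\cap\Pi_j$ has $e$-dimensional volume zero. Comparing volumes gives $p\lambda^e\le1$. □

### 4.3. The cost of the cut inequalities on three jobs

For $0<\gamma\le1$, consider the weakened cut inequalities
$$y^t\big(J\setminus(U\cup\{c\}),U\big)-\gamma\,y^t(U,c)\ \ge\ 0\qquad\forall\,t\in T^*,\ c\in J_t,\ U\subseteq N_t:|U|\le2.\tag{6}$$

**Proposition 7.** *For every instance of the SSP, every valid convex formulation that implies (6) has size at least*
$$\frac12\sum_{t\in T^*}\Big\lfloor\frac{q_t^2}{4}\Big\rfloor\frac{\log p_t}{\log(1+1/\gamma)}.$$

**Proof.** We first select a part of the slack matrix. We then show that each constraint is useful for only a few pairs of a tool and a job, while each such pair needs constraints of large total dimension.

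*Step 1: the slacks.* Partition each $N_t$ into sets $K_t$ and $L_t$ of cardinalities $\lfloor q_t/2\rfloor$ and $\lceil q_t/2\rceil$. Let $\mathcal S$ consist of the left-hand sides of (6), indexed by $(t,c,U)$, for which $U=\{l\}$ or $U=\{k,l\}$ with $k\in K_t$ and $l\in L_t$. Apply Proposition 5 to this family.

For $t\in T^*$, distinct $i,j\in J_t$, $k\in K_t$ and $l\in L_t$, choose a tour in which $i,k,l,j$ are consecutive. Set $y^t_{ik}=y^t_{kl}=y^t_{lj}=1$ and all other $y$ variables to zero. This solution belongs to $Z$, because $k$ and $l$ each leave a free slot. We denote it by $\rho=(t,i,j,k,l)$, and we use only solutions of this form below.

The vector $M_\rho$ vanishes on the forms of the other tools. For tool $t$, substitution in (6) gives
$$M_\rho(t,c,U)=\begin{cases}0&\text{if }k\notin U,\ l\notin U,\\ 1-\gamma[c=j]&\text{if }k\notin U,\ l\in U,\\ 1-[c=i]-\gamma[c=j]&\text{if }U=\{k,l\}.\end{cases}\tag{7}$$
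The remaining case is not needed.

Call constraint $r$ *active* for $\rho=(t,i,j,k,l)$ if $\varphi_{r\rho}(t,c,U)>0$ for some form $(t,c,U)\in\mathcal S$ with $k\notin U$ and $l\in U$. We call such a form a *witness*. For $t\in T^*$ and $l\in L_t$, let $R(t,l)$ be the set of constraints that are active for at least one solution $(t,i,j,k,l)$.

*Step 2: constraint $r$ belongs to at most $2d_r$ of the sets $R(t,l)$.* For each pair $\alpha=(t_\alpha,l_\alpha)$ with $r\in R(t_\alpha,l_\alpha)$, choose a solution $\rho_\alpha=(t_\alpha,i_\alpha,j_\alpha,k_\alpha,l_\alpha)$ for which $r$ is active, and a witness $\sigma_\alpha=(t_\alpha,c_\alpha,U_\alpha)$. Either $U_\alpha=\{l_\alpha\}$, or $U_\alpha=\{k'_\alpha,l_\alpha\}$ with $k'_\alpha\ne k_\alpha$. Put $\alpha$ in the first class if $U_\alpha$ is a singleton or $k'_\alpha<k_\alpha$, and in the second class otherwise.

Within one class, consider the square matrix with entries $\varphi_{r\rho_\alpha}(\sigma_\beta)$. Its diagonal is positive. Suppose that an entry with $\alpha\ne\beta$ is positive. By (5) we have $M_{\rho_\alpha}(\sigma_\beta)>0$. Hence $t_\alpha=t_\beta$, and so $l_\alpha\ne l_\beta$. By (7), the set $U_\beta$ meets $\{k_\alpha,l_\alpha\}$. Its only element in $L_{t_\beta}$ is $l_\beta$, so it has two elements and $k_\alpha=k'_\beta$. It follows that $k_\alpha<k_\beta$ in the first class, and $k_\alpha>k_\beta$ in the second.

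The matrix is therefore triangular once the class is sorted by $k_\alpha$. Thus the vectors $\varphi_{r\rho_\alpha}$ of one class are linearly independent. They lie in $\Lambda_r$, so each class has at most $d_r$ members. We conclude that
$$\sum_{t\in T^*}\sum_{l\in L_t}\ \sum_{r\in R(t,l)}d_r\ \le\ 2\sum_{r\in R}d_r^2.\tag{8}$$

*Step 3: each set $R(t,l)$ has large total dimension.* Fix $t$ and $l\in L_t$, and let $\Lambda=\sum_{r\in R(t,l)}\Lambda_r$. Define the linear map $\Delta:\mathbb R^{\mathcal S}\to\mathbb R^{K_t\times J_t}$ by
$$(\Delta\varphi)(k',c)=\varphi(t,c,\{l\})-\varphi(t,c,\{k',l\}).$$
For $\rho=(t,i,j,k,l)$, let $\pi_\rho$ be the sum of the vectors $\varphi_{r\rho}$ over the constraints that are active for $\rho$. Then $\pi_\rho\in\Lambda$ and $0\le\pi_\rho\le M_\rho$.

The inactive terms of (5) vanish on the forms $(t,c,U)$ with $k\notin U$ and $l\in U$. On all these forms, (7) therefore gives
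$$\pi_\rho(t,c,U)=1-\gamma[c=j].$$
In particular, $(\Delta\pi_\rho)(k',c)=0$ whenever $k'\ne k$. So $\Delta\pi_\rho$ is supported on the block $\{k\}\times J_t$, where it equals
$$v_\rho(c)=1-\gamma[c=j]-\pi_\rho(t,c,\{k,l\}).$$
The bounds $0\le\pi_\rho\le M_\rho$ and the last case of (7) yield
$$[c=i]\ \le\ v_\rho(c)\ \le\ 1-\gamma[c=j]\qquad\forall\,c\in J_t.$$
Hence $v_\rho\in[0,1]^{J_t}$ and $v_\rho(i)-v_\rho(j)\ge\gamma$.

Fix $k$ and let $(i,j)$ range over the ordered pairs of distinct jobs of $J_t$. By Proposition 6, the vectors $v_\rho$ span a space of dimension at least $\log p_t/\log(1+1/\gamma)$. Different values of $k$ use disjoint blocks of coordinates, so these dimensions add up inside $\Delta(\Lambda)$. Thus
$$\sum_{r\in R(t,l)}d_r\ \ge\ \dim\Lambda\ \ge\ \dim\Delta(\Lambda)\ \ge\ |K_t|\,\frac{\log p_t}{\log(1+1/\gamma)}.\tag{9}$$

Sum (9) over $t\in T^*$ and $l\in L_t$. The statement follows from (8) and $|K_t||L_t|=\lfloor q_t^2/4\rfloor$. □

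### 4.4. The optimal size

Define
$$\Phi=\sum_{t\in T^*}\big(p_tq_t+q_t^2\log p_t\big).$$

**Proposition 8.** *For every instance of the SSP, every valid convex formulation whose projection onto $(x,y)$ is contained in $P$ has size at least $\Phi/10$. There is a valid linear formulation of size $O(\Phi)$, with an absolute constant, whose projection equals $P$.*

**Proof.** Let $s$ be the size of a formulation as in the first statement. By Proposition 2 it implies (6) with $\gamma=1$, so Proposition 7 gives
$$\sum_{t\in T^*}\lfloor q_t^2/4\rfloor\log p_t\le2s.$$

Next, apply Proposition 5 to the forms $y^t_{lj}$ with $t\in T^*$, $l\in N_t$ and $j\in J_t$, which are nonnegative on $P$. Take $i\in J_t\setminus\{j\}$ and a solution whose only nonzero $y$ variables are $y^t_{il}=y^t_{lj}=1$. Its vector $M_\rho$ is the unit vector of the form $y^t_{lj}$. Hence the spaces $\Lambda_r$ together span $\mathbb R^{\mathcal S}$, and
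$$\sum_{t\in T^*}p_tq_t\le\sum_{r\in R}d_r\le s.$$

Since $q_t^2\le4\lfloor q_t^2/4\rfloor+1$ and $\log p_t\le p_tq_t$, the two bounds give $\Phi\le2s+8s$.

For the second statement, use Proposition 4 and $\kappa_t=O(\log p_t)$. That formulation is valid. Indeed, in an integer solution of Formulation 4 each $y^t$ is supported on a hamiltonian path of $J$, so its decomposition has no loop and $y^t\in Y_t$. □

As an example, let $n=m\ge4$ be even, let $T_j=\{j,\dots,j+n/2-1\}$ modulo $n$, and let $C=n/2+1$. No tool set contains another, and $p_t=q_t=n/2$ for all $t$. Formulation 5 has $(1/16+o(1))n^5$ flow variables. By Propositions 4 and 7, the least size of a valid formulation that is at least as tight lies between
$$\Big(\frac1{32}-o(1)\Big)n^3\log n\qquad\text{and}\qquad\Big(\frac14+o(1)\Big)n^3\log n.$$
These estimates also hold if the constraints on $x$ are counted, because $X$ has a flow formulation with $O(n^3)$ inequalities (Wong, 1980).

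On the same instances, Formulation 4 with all 1-arc inequalities has size $O(n^3)$. The logarithmic factor thus appears in passing from $|U|=1$ to $|U|=2$ in (2). All larger sets $U$ then cost only a further constant factor.

## 5. Conclusion

We have shown that the arc-flow formulation of Catanzaro et al. (2015) is equivalent to their Formulation 4 with all cut inequalities, and that logarithmically many commodities per tool reproduce it. On every instance, the size reached in Proposition 4 is optimal up to an absolute constant among valid formulations with a projection at least as tight. Neither additional traveling salesman inequalities nor convex constraints of bounded dimension can lower its order.

The lower bound compares formulations in the variables $(x,y)$ and assumes that no integer solution is removed. It does not cover models that discard solutions by dominance rules, or models required only to match the value of the single objective (1a). We have not run computational experiments, so the effect of Formulation 6 on solution times remains to be measured. The leading constant, known within a factor of eight in the example above, also remains open.

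## References

Akhundov, N., & Ostrowski, J. (2024). Exploiting symmetry for the job sequencing and tool switching problem. *European Journal of Operational Research, 316*, 976–987.

Catanzaro, D., Gouveia, L., & Labbé, M. (2015). Improved integer linear programming formulations for the job Sequencing and tool Switching Problem. *European Journal of Operational Research, 244*, 766–777.

Crama, Y., Kolen, A. W. J., Oerlemans, A. G., & Spieksma, F. C. R. (1994). Minimizing the number of tool switches on a flexible machine. *International Journal of Flexible Manufacturing Systems, 6*, 33–54.

da Silva, T. T., Chaves, A. A., & Yanasse, H. H. (2021). A new multicommodity flow model for the job sequencing and tool switching problem. *International Journal of Production Research, 59*, 3617–3632.

Danzer, L., & Grünbaum, B. (1962). Über zwei Probleme bezüglich konvexer Körper von P. Erdös und von V. L. Klee. *Mathematische Zeitschrift, 79*, 95–99.

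Fiorini, S., Massar, S., Pokutta, S., Tiwary, H. R., & de Wolf, R. (2015). Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM, 62*(2), Article 17.

Garg, N., Vazirani, V. V., & Yannakakis, M. (1994). Multiway cuts in directed and node weighted graphs. In *Proceedings of ICALP 1994* (pp. 487–498). Springer.

Gouveia, J., Parrilo, P. A., & Thomas, R. R. (2013). Lifts of convex sets and cone factorizations. *Mathematics of Operations Research, 38*, 248–264.

Ibaraki, T., Karzanov, A. V., & Nagamochi, H. (1998). A fast algorithm for finding a maximum free multiflow in an inner Eulerian network and some generalizations. *Combinatorica, 18*, 61–83.

Laporte, G., Salazar-González, J. J., & Semet, F. (2004). Exact algorithms for the job sequencing and tool switching problem. *IIE Transactions, 36*, 37–45.

Locatelli, A., Côté, J.-F., & Coelho, L. C. (2026). An exact combinatorial branch-and-bound algorithm for the job sequencing and tool switching problem. arXiv:2609.03219.

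Spencer, J. (1970). Minimal completely separating systems. *Journal of Combinatorial Theory, 8*, 446–447.

Tang, C. S., & Denardo, E. V. (1988). Models arising from a flexible manufacturing machine, Part I: Minimization of the number of tool switches. *Operations Research, 36*, 767–777.

Wong, R. T. (1980). Integer programming formulations of the traveling salesman problem. In *Proceedings of the IEEE International Conference on Circuits and Computers* (pp. 149–152).

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences, 43*, 441–466.
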